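\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dfc}{\operatorname{def}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Trajectories of File Retrieval\\ in DNA-Based Data Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a linearly coded DNA archive is sequenced, the sampled columns of the generator matrix span a growing subspace. Vlachos and Bar-Lev followed the dimension of this subspace and of its intersections with two files. They observed that the defect, the part of the dimension that belongs to neither file, is never negative. We ask which trajectories these dimensions can follow. We show that, for every linear code, the expected defect divided by the number of samples is nonincreasing. We then prove that, in the limit of large dimension, this is the only restriction beyond normalization, monotonicity, and concavity. Every trajectory that obeys these rules and eventually recovers both files is attained, over every finite field, by systematic linear codes of vanishing rate. The characterization extends to any fixed number of files and, for codes that need not be systematic, to every rate. When strands carry several symbols, it is exact at every code length, up to scaling. Finally, we construct nonlinear binary codes that violate the new law, and hence follow a trajectory that linear codes cannot follow over any field.
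\end{abstract}

\section{Introduction}

Synthetic DNA can hold archival data at very high density and for very long periods, and working systems have been built at increasing scale~\cite{church,organick}. The coding problems that arise are surveyed in~\cite{survey}. A sequencer returns the stored strands in random order and with repetitions. In the uniform noiseless model of~\cite{cover}, each read reveals one codeword symbol, at a position chosen independently and uniformly. For a linear code, what the decoder can compute is determined by the span of the generator matrix columns drawn so far.

Most work on this model concerns the time at which the span first contains a given target. The target may be the whole message~\cite{cover,gross}, a single symbol~\cite{gruica,matroidal}, or a collection of files or symbols~\cite{abraham,generalized}. Bar-Lev~\cite{barlev} split a message of dimension $k$ into two files $F_1,F_2$ of dimensions $s_1,s_2$, and conjectured that their expected retrieval times satisfy $s_1/E_1+s_2/E_2\leq1$ when $k\geq3$. Vlachos and Bar-Lev~\cite{vb} proved this for systematic codes without zero columns in which at most $(k-2)/2$ columns mix the two files. They also proposed to follow the process between its stopping times. Writing $V_t$ for the span after $t$ draws, they tracked the dimensions of $V_t$, $V_t\cap F_1$, and $V_t\cap F_2$, and introduced the \emph{defect}
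\[
\dfc(V_t)=\dim V_t-\dim(V_t\cap F_1)-\dim(V_t\cap F_2).
\]
Their pairing inequality says that the draws advancing both files never outnumber the draws that enlarge the span and advance neither. It is equivalent to $\dfc(V_t)\geq0$.

This suggests a question that, to our knowledge, has not been considered: \emph{which curves can these three dimensions trace?} The curves record how much of each file is available if sequencing stops early, and how much of the sequenced information is still locked between the files. An answer would also show whether the pairing inequality is the only constraint that ties the two files together.

In this work, we answer the question in the limit $k\to\infty$, with time and dimensions divided by $k$. There is exactly one further constraint: for every linear code,
\begin{equation}\label{eq:law}
\frac{\E[\dfc(V_t)]}{t}\quad\text{is nonincreasing in }t.
\end{equation}
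Conversely, every normalized triple of curves that obeys this law and the elementary monotonicity and concavity conditions is attained by systematic codes of vanishing rate, over every finite field. The least possible fraction of mixed columns is the initial slope of the defect. More generally, we determine the trajectories for any fixed number of files and, without the systematic requirement, for every rate (Theorem~\ref{thm:main}). For strands that carry several symbols, the same conditions are exact at every length, up to scaling (Theorem~\ref{thm:array}). Unlike the pairing inequality, \eqref{eq:law} can fail for nonlinear codes (Theorem~\ref{thm:nonlinear}).

The closest earlier results come from secret sharing and multilevel coding. Our concavity conditions are of the type studied by Han~\cite{han}. For a single secret padded with randomness, Farr\`as et al.~\cite{fhkp} realized every rational symmetric leakage curve with optimal share size by concatenating ramp schemes. Relatedly, Shannon inequalities suffice for symmetric strands together with one further variable~\cite{chenyeung}. Theorem~\ref{thm:array} extends the result of~\cite{fhkp}, for linear codes, to several files, where Shannon inequalities no longer suffice. With several messages, priority encoding transmission~\cite{pet} prescribes a recovery threshold for each one. Weakly secure schemes~\cite{guo,wu} add a secrecy threshold and use one message as a key for another. These works constrain the endpoints of each curve, whereas we prescribe the whole curve. Our leave-one-out counting is familiar from EXIT functions~\cite{exit}, and the step from $t=1$ to $t=2$ in~\eqref{eq:law} is a case of Ingleton's inequality~\cite{ingleton}.

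Section~\ref{sec:prelim} defines trajectories and the conditions that describe them. Section~\ref{sec:law} proves that the conditions are necessary, and Section~\ref{sec:construction} constructs codes that meet them. Section~\ref{sec:main} completes the characterization and treats nonlinear codes. Section~\ref{sec:conclusion} lists some open problems.

\section{Notation and Problem Formulation}\label{sec:prelim}

\subsection{Notations}

We write $[n]:=\{1,\ldots,n\}$ and $x^+:=\max\{x,0\}$. A generator matrix $G\in\F_q^{k\times n}$ has rank $k$ and nonzero columns $g_1,\ldots,g_n$. It is \emph{systematic} if it contains $I_k$ as a submatrix. The $k$ coordinates are divided into $m\geq2$ nonempty blocks, which span the files $F_1,\ldots,F_m$. Indices $\xi_1,\xi_2,\ldots$ are drawn independently and uniformly from $[n]$, and we set $V_t:=\langle g_{\xi_1},\ldots,g_{\xi_t}\rangle$ and
\[
d_t:=\dim V_t,\qquad a_{i,t}:=\dim(V_t\cap F_i).
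\]
We often use the fact that adding one dimension to either of two subspaces raises the dimension of their intersection by zero or one. In particular, changing one draw changes $d_t$ and $a_{i,t}$ by at most one. By the Efron--Stein inequality, their variances are at most $t$.

When $m=2$, a column outside $F_1\cup F_2$ is \emph{mixed}, and $M$ is the number of such columns. As in~\cite{vb}, a draw falls into \emph{Case~1} if it raises $d_t$ but neither $a_{1,t}$ nor $a_{2,t}$. By~\cite[Lems.~1 and~4]{vb}, draw $t+1$ falls into Case~1 exactly when its column lies outside both $V_t+F_1$ and $V_t+F_2$. Such a draw raises the defect by one, and no other draw raises it.

\subsection{Trajectories and Admissible Profiles}

\begin{definition}
A \emph{profile} is a tuple $\cP=(D,A_1,\ldots,A_m)$ of bounded Lipschitz functions $[0,\infty)\to[0,\infty)$ that vanish at zero. It is \emph{normalized} if $D(x)\leq\min\{x,1\}$ and the limits $A_i(\infty)$ exist, are positive, and sum to one.
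\end{definition}

\begin{definition}
Let $R\in[0,1]$. A normalized profile is a \emph{trajectory of rate $R$ over $\F_q$} if there is a sequence of generator matrices over $\F_q$, each with $m$ files, such that $k\to\infty$, $k/n\to R$, and
\[
\frac{d_{\lfloor xk\rfloor}}{k}\to D(x),\qquad
\frac{a_{i,\lfloor xk\rfloor}}{k}\to A_i(x)
\]
in probability, for every $x\geq0$ and $i\in[m]$.
\end{definition}

By the variance bound, it is equivalent to require convergence of the expectations. These are Lipschitz, so every sequence of codes with $k\to\infty$ has a subsequence along which the limits exist. Normalization only excludes the cases in which a file has negligible size, or a constant fraction of the data is not recovered within $O(k)$ draws.

For a function $f$ with right derivative $f'$, let
\[
\hat f(x):=f(x)-xf'(x).
\]
This is the height at which the tangent at $x$ meets the vertical axis. If $f$ is concave, then $\hat f$ is nondecreasing and right-continuous.

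\begin{definition}
A profile is \emph{admissible} if
\begin{itemize}
\item[(A1)] $D$ and all $D-A_i$ are concave, and all $A_i$ are nondecreasing;
\item[(A2)] whenever $x_1,\ldots,x_m\in[0,x]$,
\[
\hat A_1(x_1)+\cdots+\hat A_m(x_m)\leq\hat D(x).
\]
\end{itemize}
\end{definition}

A bounded concave function on $[0,\infty)$ is nondecreasing, so (A1) also makes $D$ and $D-A_i$ nondecreasing. Admissibility is unaffected by rescaling either axis.

A profile has \emph{length $L$} if it is linear between consecutive integers and constant on $[L,\infty)$. It is \emph{integral} if, in addition, its values at the integers are integers. For a function that is linear on $[t,t+1]$,
\begin{equation}\label{eq:discrete}
\hat f(x)=(t+1)f(t)-tf(t+1),\qquad t\leq x<t+1.
\end{equation}
Thus, for profiles of length $L$, admissibility is a finite system of linear inequalities with integer coefficients.

\begin{lemma}\label{lem:basic}
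The following hold.
\begin{enumerate}
\item Let $m=2$ and $\Delta:=D-A_1-A_2$. Given (A1), condition (A2) holds if and only if $\Delta(x)/x$ is nonincreasing.
\item If $\cP$ is admissible and $h>0$, then the profile of length $L$ with values $\cP(th)$ at $t=0,\ldots,L$ is admissible.
\item A profile that is a pointwise limit of admissible profiles is admissible.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $0<u<v\leq\infty$ and any component $f$ of a profile satisfying (A1),
\begin{equation}\label{eq:integral}
\frac{f(u)}{u}-\frac{f(v)}{v}=\int_u^v\hat f(x)\,\frac{dx}{x^2}.
\end{equation}

1) By~\eqref{eq:integral}, $\Delta(x)/x$ is nonincreasing exactly when $\hat\Delta\geq0$. This is (A2) with $x_1=x_2=x$. Conversely, suppose that $\hat\Delta\geq0$ and, by symmetry, that $x_1\leq x_2\leq x$. Since $D-A_2$ and $D$ are concave,
\begin{align*}
\hat A_1(x_1)&\leq\hat D(x_1)-\hat A_2(x_1)\\
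&\leq\hat D(x_2)-\hat A_2(x_2)\leq\hat D(x)-\hat A_2(x_2).
\end{align*}

2) Condition (A1) is clearly preserved. Divide $[0,\infty)$ into the cells $[th,(t+1)h)$, $t<L$, and $[Lh,\infty)$. By~\eqref{eq:discrete} and~\eqref{eq:integral}, the new value of $\hat f$ on any cell but the first is the average of the old $\hat f$ over that cell with weight $x^{-2}$. On the first cell it is $0=\hat f(0)$. Now fix a cell $I$ other than the first and, for each file $i$, a cell $I_i$ no later than $I$. If $I_i\neq I$, choose $x_i\in I_i$ at which the old $\hat A_i$ is at least the new value. If $I_i=I$, take $x_i=x$. Averaging (A2) over $x\in I$ gives the claim.

3) Condition (A1) passes to the limit. Derivatives of convergent concave functions converge wherever the limit is differentiable. Hence (A2) holds at $x_i+\varepsilon$ and $x+\varepsilon$ for all but countably many $\varepsilon>0$. Let $\varepsilon\to0$ and use right-continuity.
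\end{IEEEproof}

\section{A Monotonicity Law for the Defect}\label{sec:law}

In this section we prove that the expected dimensions always form an admissible profile. The idea is to look at the information that survives the loss of any one read.

\subsection{The Robust Subspace}

We allow each read to reveal a subspace. Let $W_1,W_2,\ldots$ be subspaces of $\F_q^k$ and let $V_t:=W_1+\cdots+W_t$. For $j\in[t]$, let $V_t^{j}$ be the same sum with $W_j$ omitted. The \emph{robust subspace} at time $t\geq1$ is
\[
Q_t:=\bigcap_{j\in[t]}V_t^{j}.
\]
We have $Q_t\subseteq Q_{t+1}$, because $V_t^j\subseteq V_{t+1}^j$ for $j\leq t$ and $V_t=V_{t+1}^{t+1}$.

\begin{lemma}\label{lem:codim}
For every nonempty $J\subseteq[t]$,
\[
\dim V_t-\dim\bigcap_{j\in J}V_t^j=\sum_{j\in J}\bigl(\dim V_t-\dim V_t^j\bigr).
\]
If every space in this identity is intersected with a subspace $F$, then the left side is at most the right side.
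\end{lemma}

\begin{IEEEproof}
The natural map $V_t\to\bigoplus_{j\in J}V_t/V_t^j$ has kernel $\bigcap_{j\in J}V_t^j$. It is surjective, since $W_j$ maps onto the $j$-th summand and to zero in the others. This proves the identity. The second claim holds because the codimension of an intersection is at most the sum of the codimensions.
\end{IEEEproof}

Suppose now that the $W_j$ are random, and that $F_1,\ldots,F_m$ are fixed subspaces whose sum is direct. The \emph{mean profile} is defined at the integers by
\[
D(t):=\E[\dim V_t],\qquad A_i(t):=\E[\dim(V_t\cap F_i)],
\]
and is linear in between. If the sequence has finite length $n$, the profile is constant on $[n,\infty)$.

\begin{theorem}\label{thm:necessary}
The mean profile of every finite or infinite exchangeable sequence of subspaces is admissible.
\end{theorem}

\begin{IEEEproof}
The functions $D$, $A_i$, and $D-A_i$ are nondecreasing, the last because $\dim V_t-\dim(V_t\cap F_i)$ is the dimension of the image of $V_t$ modulo $F_i$. The subspace $W_{t+1}$ adds no more dimensions to $V_t$ than it adds to $V_{t-1}$. By exchangeability, $D(t+1)-D(t)\leq D(t)-D(t-1)$. The same argument modulo $F_i$ shows that $D-A_i$ is concave. This proves (A1).

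Each $V_{t+1}^j$ is distributed as $V_t$. Taking expectations in Lemma~\ref{lem:codim} with $J=[t+1]$ and using~\eqref{eq:discrete}, we obtain
\begin{equation}\label{eq:robust}
\E[\dim Q_{t+1}]=\hat D(t),\quad
\E[\dim(Q_{t+1}\cap F_i)]\geq\hat A_i(t).
\end{equation}
For a sequence of length $n$, put $Q_{t+1}:=V_n$ when $t\geq n$. Then the $Q_t$ still increase and~\eqref{eq:robust} holds for all $t\geq0$. If $t_1,\ldots,t_m\leq t$, then the subspaces $Q_{t_i+1}\cap F_i$ lie in $Q_{t+1}$ and their sum is direct. Hence
\[
\sum_{i=1}^m\dim(Q_{t_i+1}\cap F_i)\leq\dim Q_{t+1}.
\]
Taking expectations gives (A2) at the integers, which suffices by~\eqref{eq:discrete}.
\end{IEEEproof}

\subsection{Consequences for Two Files}

Theorem~\ref{thm:necessary} applies to columns drawn independently, and also to columns listed in a uniformly random order. In the first setting it gives the law stated in the introduction.

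\begin{corollary}\label{cor:law}
For every generator matrix with two files, $\E[\dfc(V_t)]/t$ is nonincreasing in $t\geq1$. Moreover,
\begin{equation}\label{eq:case1}
\Pr[\text{draw $t$ falls into Case~1}]\leq\frac{\E[\dfc(V_t)]}{t}\leq\frac Mn.
\end{equation}
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm:necessary} and Lemma~\ref{lem:basic}. Let $J$ be the set of $j\in[t]$ such that $V_t^j\neq V_t$ and $V_t^j$ contains both $V_t\cap F_1$ and $V_t\cap F_2$. Lemma~\ref{lem:codim} gives $|J|\leq\dfc(V_t)$. Draw $t$ falls into Case~1 exactly when $t\in J$, and by exchangeability this has probability $\E[|J|]/t$. Finally, only a mixed column can raise the defect, so $\E[\dfc(V_t)]\leq tM/n$.
\end{IEEEproof}

The law does not follow from (A1) and the pairing inequality. Consider the piecewise linear profile whose values at $x=0,\frac12,1,\frac32$ are
\[
D=\bigl(0,\tfrac12,\tfrac34,1\bigr),\qquad
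A_1=A_2=\bigl(0,\tfrac14,\tfrac14,\tfrac12\bigr),
\]
and which is constant afterwards. It is normalized, satisfies (A1), and has $\Delta\geq0$. However, $\Delta(\frac12)=0<\Delta(1)$, so it is not admissible.

Condition (A2) also contains the known hyperbolic constraint on recovery thresholds~\cite{pet}. Indeed, $\hat A_i(0)=0$, so (A2) applies to every subset of the files. For all $x_1,\ldots,x_m>0$, equation~\eqref{eq:integral} then gives
\[
\sum_{i=1}^m\frac{A_i(x_i)}{x_i}
=\int_0^\infty\sum_{i:\,x_i\leq x}\hat A_i(x)\,\frac{dx}{x^2}
\leq D'(0).
\]

\section{Codes with a Prescribed Profile}\label{sec:construction}

We now turn to the converse. The code will be a direct sum of independent components, called lanes, which determine $D$. Each file will be a random subspace, constrained so that it has the curve $A_i$. The difficulty is to keep the files linearly independent of each other, and this is where (A2) is used.

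In the next two subsections, $\cP$ is $L!$ times an admissible integral profile of length $L$, and $w\geq D(1)$ is an integer.

\subsection{Lanes and Thresholds}

Since $D$ is concave and nondecreasing, there are integers $z_1,\ldots,z_w\in\{0,\ldots,L\}$ of which exactly $D(t+1)-D(t)$ exceed $t$, for each integer $t\geq0$. We call $\omega\in[w]$ a \emph{lane} and $z_\omega$ its \emph{length}. In the same way, $D-A_i$ determines a multiset $Y_i$ of $w$ integers in $\{0,\ldots,L\}$, called the \emph{thresholds} of file $i$. Then
\begin{align}
D(t)&=\sum_\omega\min\{t,z_\omega\},\label{eq:D}\\
A_i(t)&=\sum_\omega\min\{t,z_\omega\}-\sum_{y\in Y_i}\min\{t,y\},\label{eq:A}
\end{align}
and consequently
\begin{equation}\label{eq:hats}
\hat D(t)=\sum_{z_\omega\leq t}z_\omega,\qquad
\hat A_i(t)=\sum_{z_\omega\leq t}z_\omega-\sum_{y\in Y_i,\,y\leq t}y.
\end{equation}
Since $A_i$ is nondecreasing, for each $t$ there are at least as many lanes with $z_\omega\geq t$ as thresholds $y\geq t$ in $Y_i$.

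We first reserve a set of lanes for each file.

\begin{lemma}\label{lem:reserve}
There are pairwise disjoint sets $K_1,\ldots,K_m\subseteq[w]$ such that, for all $i$ and all $t\in\{0,\ldots,L\}$,
\begin{equation}\label{eq:reserve}
\sum_{\omega\in K_i,\,z_\omega\leq t}z_\omega\geq\hat A_i(t).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\mu_i(t):=\max_{u\leq t}\hat A_i(u)$. These functions are nondecreasing and vanish at zero, and (A2) says that $\sum_i\mu_i(t)\leq\hat D(t)$. All their values, and those of $\hat D$, are multiples of $L!$. By~\eqref{eq:hats}, for $1\leq t\leq L$ we can therefore group the lanes of length $t$ into parcels of $L!/t$ lanes, each parcel having total length $L!$.

For $t=1,\ldots,L$ in turn, give file $i$ exactly $(\mu_i(t)-\mu_i(t-1))/L!$ unused parcels whose lanes have length at most $t$. There are $\hat D(t)/L!$ such parcels in all, and $\sum_i\mu_i(t)/L!$ have been requested up to step $t$, so the supply never runs out. Let $K_i$ consist of the lanes given to file $i$.
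\end{IEEEproof}

Next, we attach the thresholds of each file to the lanes.

\begin{lemma}\label{lem:match}
For each $i$, the multiset $Y_i$ can be listed as $(y_{i,\omega})_{\omega\in[w]}$ so that $y_{i,\omega}\leq z_\omega$ for all $\omega$ and, for all $t\in\{0,\ldots,L\}$,
\begin{equation}\label{eq:match}
\sum_{\omega:\,y_{i,\omega}\leq t}(z_\omega-y_{i,\omega})
\leq\sum_{\omega\in K_i:\,y_{i,\omega}\leq t}z_\omega.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We omit the index $i$. Process the thresholds in decreasing order. Assign each threshold $y$ to a free lane of length at least $y$, and choose a lane outside $K$ whenever possible. A suitable lane exists by the counting statement after~\eqref{eq:hats}. Inequality~\eqref{eq:match} is equivalent to $\varphi(t)\geq0$, where
\[
\varphi(t):=\sum_{y_\omega\leq t}y_\omega-\sum_{\omega\notin K,\,y_\omega\leq t}z_\omega.
\]

Call $t$ \emph{aligned} if, for the lanes $\omega\notin K$, the conditions $y_\omega\leq t$ and $z_\omega\leq t$ are equivalent. For such $t$, \eqref{eq:hats} and~\eqref{eq:reserve} give
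\[
\varphi(t)=\sum_{\omega\in K,\,z_\omega\leq t}z_\omega-\hat A(t)\geq0.
\]
We use downward induction, starting from $t=L$, which is aligned. Let $t\geq1$ and assume that $\varphi(t)\geq0$. If every threshold equal to $t$ was assigned outside $K$, then
\[
\varphi(t-1)=\varphi(t)+\sum_{y_\omega=t}(z_\omega-t)\geq0.
\]
Otherwise, some threshold $t$ was assigned inside $K$. At that moment, every lane outside $K$ of length at least $t$ already had a threshold, which was at least $t$. Since also $y_\omega\leq z_\omega$ for all $\omega$, the value $t-1$ is aligned, and again $\varphi(t-1)\geq0$.
\end{IEEEproof}

\subsection{Random Files}

The following estimate says that random vectors are nearly in general position, even over the binary field.

\begin{lemma}\label{lem:random}
Let $U_1,\ldots,U_c$ be subspaces of a finite-dimensional space over $\F_q$. Suppose that $r_j$ vectors are to be chosen from $U_j$ for each $j$, and let $\rho$ be the largest possible rank of the whole family. If the vectors are chosen independently and uniformly, then their expected rank is at least $\rho-c/(q-1)$.
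\end{lemma}

\begin{IEEEproof}
Start with a family of rank $\rho$, and replace its $c$ groups by random ones, one group at a time. When group $j$ is replaced, let $u$ be the dimension of $U_j$ modulo the span of the other groups. The old group contributed at most $\min\{r_j,u\}$ to the rank. The images of the new vectors are uniform in a space of dimension $u$. For $\ell\leq\min\{r_j,u\}$, the $\ell$-th of them lies in the span of its predecessors with probability at most $q^{\ell-1-u}$. These probabilities sum to at most $1/(q-1)$, which bounds the expected loss of rank in this step.
\end{IEEEproof}

Fix a positive integer $N$. Let $B:=\bigoplus_\omega B_\omega$, where $B_\omega:=\F_q^{Nz_\omega}$, and let
\[
U_{i,t}:=\bigoplus_{\omega:\,y_{i,\omega}\leq t}B_\omega,\qquad 0\leq t\leq L.
\]
For each file $i$ and lane $\omega$, choose $N(z_\omega-y_{i,\omega})$ vectors independently and uniformly from $U_{i,y_{i,\omega}}$. We call them the \emph{generators} of file $i$, and we let $F_i$ be their span. By~\eqref{eq:A}, file $i$ has $NA_i(L)$ generators. Put
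\[
\gamma:=\frac{m(L+1)}{q-1},\qquad
\eta:=N\sum_iA_i(L)-\dim\sum_iF_i\geq0.
\]

\begin{lemma}\label{lem:files}
We have $\E[\eta]\leq\gamma$. Moreover, let $t\in\{0,\ldots,L\}$ and fix $V=\bigoplus_\omega V_\omega$, where $V_\omega\subseteq B_\omega$ has dimension $N\min\{t,z_\omega\}$. Then, for every $i$,
\[
\E\bigl|\dim(V\cap F_i)-NA_i(t)\bigr|\leq2\gamma.
\]
\end{lemma}

\begin{IEEEproof}
Let $B^{i}:=\bigoplus_{\omega\in K_i}B_\omega$. By~\eqref{eq:match}, the number of generators of file $i$ with threshold at most $t$ is at most $\dim(U_{i,t}\cap B^i)$. These spaces increase with $t$. Going through the thresholds in increasing order, we can thus choose the generators of file $i$ to be linearly independent vectors of $B^i$. The sets $K_i$ are disjoint, so the generators of all the files can be made independent simultaneously. Lemma~\ref{lem:random} gives $\E[\eta]\leq\gamma$.

For the second claim, write $y_\omega:=y_{i,\omega}$. The generators with threshold at most $t$ lie in $U_{i,t}$, whose dimension modulo $V$ is $N\sum_{y_\omega\leq t}(z_\omega-t)^+$. Counting the other generators individually, we see that the dimension of $F_i$ modulo $V$ is at most
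\[
\rho:=N\sum_{y_\omega\leq t}(z_\omega-t)^++N\sum_{y_\omega>t}(z_\omega-y_\omega).
\]
This value is attained by choosing the generators for each lane $\omega$ inside $B_\omega$, with the largest possible rank modulo $V_\omega$. By Lemma~\ref{lem:random}, applied in $B/V$, the dimension of $F_i$ modulo $V$ is $\rho-\eta'$, where $\eta'\geq0$ and $\E[\eta']\leq\gamma$. By~\eqref{eq:A}, $\rho=N(A_i(L)-A_i(t))$. Finally, $NA_i(L)-\eta\leq\dim F_i\leq NA_i(L)$. Therefore,
\[
\dim(V\cap F_i)=\dim F_i-\rho+\eta'
\]
differs from $NA_i(t)$ by at most $\eta+\eta'$.
\end{IEEEproof}

\subsection{Strands with Several Symbols}

A strand that carries several linear combinations of the message is described by a subspace. For such codes we obtain an exact result at every length. It holds for every set of strands, and not only on average.

\begin{theorem}\label{thm:array}
Let $q$ be any prime power. An integral profile $\cP$ of length $L$ is admissible if and only if there are a positive integer $\lambda$, subspaces $W_1,\ldots,W_L$ of a space over $\F_q$, and subspaces $F_1,\ldots,F_m$ of $\sum_jW_j$ whose sum is direct, such that
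\begin{align*}
\dim\sum_{j\in S}W_j&=\lambda D(|S|),\\
\dim\Bigl(F_i\cap\sum_{j\in S}W_j\Bigr)&=\lambda A_i(|S|)
\end{align*}
for all $S\subseteq[L]$ and $i\in[m]$.
\end{theorem}

\begin{IEEEproof}
If such subspaces exist, list the $W_j$ in a uniformly random order and apply Theorem~\ref{thm:necessary}.

Conversely, apply the construction to $L!\,\cP$, with $N=1$, over an extension field $\F_{q^e}$. Take $e$ so large that $q^e\geq L$ and $(1+m2^{L+1})\gamma<1$, where $\gamma$ is computed for this field. Choose distinct $\alpha_1,\ldots,\alpha_L\in\F_{q^e}$. Let $W_j$ be spanned by the vectors $(1,\alpha_j,\ldots,\alpha_j^{z_\omega-1})\in B_\omega$, one for each lane of positive length. By the Vandermonde determinant, any $t$ of the $W_j$ sum to a space $V$ as in Lemma~\ref{lem:files}. Its dimension is $L!\,D(t)$ by~\eqref{eq:D}.

Add to $\eta$ the errors in Lemma~\ref{lem:files} for all $S$ and $i$. The result is a nonnegative integer with expectation less than one, so it vanishes for some choice of the files. Regarding all spaces as spaces over $\F_q$ gives the claim with $\lambda=eL!$.
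\end{IEEEproof}

The files fill the whole space exactly when $\sum_iA_i(L)=D(L)$. Otherwise, the remaining dimensions act as random padding, as in secret sharing.

\section{The Set of Trajectories}\label{sec:main}

\subsection{Linear Codes}

We return to generator matrices, with one symbol per strand. The rate enters through a change of time that accounts for repeated draws. Define
\[
\chi_0(x):=x,\qquad \chi_R(x):=\frac{1-e^{-Rx}}{R}\quad(R>0).
\]

\begin{theorem}\label{thm:main}
Fix a prime power $q$, an integer $m\geq2$, and $R\in[0,1]$. The trajectories of rate $R$ over $\F_q$ are exactly the profiles $\cP\circ\chi_R$, where $\cP$ is normalized and admissible and, if $R>0$, satisfies $\sum_iA_i(1/R)=1$. For $R=0$, every such trajectory is attained by systematic codes.
\end{theorem}

\begin{IEEEproof}
Let $\cP_G$ be the mean profile of the columns of $G$ listed in a uniformly random order. We call $x\mapsto\cP_G(kx)/k$ the \emph{ordered profile} of $G$. Its components are $1$-Lipschitz and bounded by one, and it is admissible by Theorem~\ref{thm:necessary}.

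Under independent draws, the distinct indices appear in a uniformly random order. If $k/n\to R$, then the number of distinct indices among the first $\lfloor xk\rfloor$ draws has mean
\[
n\bigl(1-(1-1/n)^{\lfloor xk\rfloor}\bigr)=k\chi_R(x)+o(k)
\]
and variance $O(k)$. Hence, if the ordered profiles converge to $\cP$ on $[0,1/R)$, then the codes follow $\cP\circ\chi_R$. Here $1/0=\infty$.

\emph{Necessity.} Given codes that follow a trajectory, pass to a subsequence whose ordered profiles converge pointwise to a profile $\cP$. It is admissible by Lemma~\ref{lem:basic}, and the trajectory equals $\cP\circ\chi_R$. The file curves of an ordered profile sum to one on $[n/k,\infty)$. Thus, if $R>0$, then $\sum_iA_i(1/R)=1$ and the $A_i$ are constant from there on. In either case, $\cP$ is normalized because the trajectory is.

\emph{Sufficiency.} Let $\cP$ be as in the statement and let $r$ be a large integer. Put $L:=\lceil r/R\rceil$ if $R>0$, and $L:=r^2$ if $R=0$. Then, as $r\to\infty$,
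\begin{equation}\label{eq:limits}
\frac rL\to R,\qquad D(L/r)\to1,\qquad\sum_iA_i(L/r)\to1.
\end{equation}
By Lemma~\ref{lem:basic}, the profile of length $L$ with values $\cP(t/r)$ is admissible. Its first component is at most $1/r$ at $t=1$. These conditions define a rational polyhedron, in which rational points are dense. We choose a nearby rational point and clear denominators. This gives an integer $w$ and a profile $\cP^*$, equal to $L!$ times an admissible integral profile of length $L$, such that $D^*(1)\leq w$ and, componentwise,
\begin{equation}\label{eq:approx}
\Bigl|\frac{\cP^*(t)}{rw}-\cP(t/r)\Bigr|\leq\frac1r,\qquad t=0,\ldots,L.
\end{equation}

Apply the construction of Section~\ref{sec:construction} to $\cP^*$ and $w$, over $\F_q$, with $N$ large. Implied constants below do not depend on $N$. For each lane $\omega$, choose $NL$ columns uniformly from $B_\omega$, independently of each other and of the files. List all $NLw$ columns in a uniformly random order. For $t\in\{0,\ldots,L\}$, the span of the first $Ntw$ of them has the form $V=\bigoplus_\omega V_\omega$. The number of these columns that belong to lane $\omega$ is hypergeometric, with mean $Nt$ and variance at most $Nt$. Lemma~\ref{lem:random} therefore gives
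\[
\E\bigl|\dim V_\omega-N\min\{t,z_\omega\}\bigr|=O(\sqrt N).
\]
Enlarge or shrink each $V_\omega$ to dimension $N\min\{t,z_\omega\}$, independently of the files, and apply Lemma~\ref{lem:files} to the resulting space. For the original space $V$ we obtain
\begin{equation}\label{eq:errors}
\begin{aligned}
\E\bigl|\dim V-ND^*(t)\bigr|&=O(\sqrt N),\\
\E\bigl|\dim(V\cap F_i)-NA_i^*(t)\bigr|&=O(\sqrt N).
\end{aligned}
\end{equation}
By averaging, we can fix the columns and the files so that $\eta=O(\sqrt N)$ and~\eqref{eq:errors} holds for all $t$ and $i$, with the expectation now taken over the order only.

It remains to turn this configuration into a generator matrix. Discard $\eta$ generators, so that the sum of the files becomes direct, and then add a complement of this sum in $B$ to $F_1$. Replace every zero column by one fixed nonzero vector. Append $O(\sqrt N)$ columns so that the columns span $B$; this is enough by~\eqref{eq:errors} with $t=L$. Finally, choose a basis of $B$ adapted to the files. The result is a generator matrix with $k=ND^*(L)$ and $n=NLw+O(\sqrt N)$. These steps change the expected dimensions by at most
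\[
N\Bigl(D^*(L)-\sum_iA_i^*(L)\Bigr)+O(\sqrt N).
\]

Now let $r\to\infty$, with $N$ sufficiently large in terms of $r$. By~\eqref{eq:limits} and~\eqref{eq:approx}, we have $k/(Nrw)\to1$ and $k/n\to R$, and the last display is $o(k)$. All files are nonzero for large $r$, since $A_i(\infty)>0$. By~\eqref{eq:approx} and~\eqref{eq:errors}, the ordered profile at $Ntw/k$ is $\cP(t/r)+o(1)$, uniformly in $t\leq L$. The Lipschitz bound then gives convergence to $\cP$ on $[0,1/R)$, as required.

If $R=0$, we also append $I_k$ to the matrix. The expected number of the first $\lfloor xk\rfloor$ draws that hit the new columns is at most $xk^2/n=o(k)$. Thus the trajectory is unchanged, and the codes are systematic.
\end{IEEEproof}

In particular, the set of trajectories does not depend on the field. For two files we obtain the following description, which also identifies the role of the mixed columns.

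\begin{corollary}\label{cor:two}
Let $q$ be any prime power. A normalized profile $(D,A_1,A_2)$ is a trajectory over $\F_q$, of some rate, if and only if
\begin{enumerate}
\item $D$, $D-A_1$, and $D-A_2$ are concave;
\item $A_1$ and $A_2$ are nondecreasing;
\item $\Delta(x)/x$ is nonincreasing, where $\Delta=D-A_1-A_2$.
\end{enumerate}
In this case it is attained by systematic codes of vanishing rate with $M/n\to\Delta'(0)$. Every sequence of codes that attains it has $\liminf M/n\geq\Delta'(0)$.
\end{corollary}

\begin{IEEEproof}
Necessity follows from Theorem~\ref{thm:necessary}, applied to the independent draws, and Lemma~\ref{lem:basic}. Sufficiency follows from Lemma~\ref{lem:basic} and Theorem~\ref{thm:main} with $R=0$. By~\eqref{eq:case1}, $\liminf M/n\geq\Delta(x)/x$ for every $x>0$. Letting $x\to0$ gives the last claim.

To attain this bound, take systematic codes of vanishing rate with the given trajectory. Fix $\varepsilon>0$ and put $T:=\lceil\varepsilon k\rceil$. By~\eqref{eq:case1}, there is an outcome $U$ of $V_{T-1}$ for which the fraction of columns outside $(U+F_1)\cup(U+F_2)$ is at most
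\[
\frac{\E[\dfc(V_T)]}{T}=\frac{\Delta(\varepsilon)}{\varepsilon}+o(1)\leq\Delta'(0)+o(1).
\]
From every other mixed column, subtract a vector of $U$ so that the result lies in $F_1\cup F_2$. If the result is zero, replace it by a fixed nonzero $v\in F_1$. The code remains systematic. For the same draws, the old and new spans agree modulo $U+\langle v\rangle$, which has dimension at most $T$. Hence $d_t$, $a_{1,t}$, and $a_{2,t}$ change by at most $T$. Letting $\varepsilon\to0$ slowly with $k$ completes the proof.
\end{IEEEproof}

\subsection{Nonlinear Codes}

Consider an injective binary encoder that maps two independent uniform files $X_1,X_2$ to a codeword $C$. If $S$ is the set of positions drawn so far, we replace $d_t$ by the entropy $H(C_S)$, and $a_{i,t}$ by the mutual information $I(X_i;C_S)$, both in bits. For linear encoders these are the same quantities as before. The defect becomes
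\[
H(C_S|X_1)+H(C_S|X_2)-H(C_S)=I(X_1;X_2|C_S),
\]
so it is still nonnegative. The law~\eqref{eq:law}, however, can fail. It is known that entropies need not obey Ingleton's inequality~\cite{matus,hammer}. Our construction is a randomized version of the standard counterexample, which uses the AND and the OR of two bits.

\begin{theorem}\label{thm:nonlinear}
There is a sequence of systematic nonlinear binary codes, with two equal files and a fixed positive rate, whose trajectory is not a trajectory of linear codes over any finite field at any rate.
\end{theorem}

\begin{IEEEproof}
Let file $i$ consist of the bits $u_i,v_{i,1},\ldots,v_{i,\ell}$. For $j\in[\ell]$, let $c_j$ be the majority of $u_1$, $u_2$, and $v_{1,j}\oplus v_{2,j}$. The bit $c_1$ is uniform, and the four values of $(c_1,c_2)$ have probabilities $\frac38,\frac38,\frac18,\frac18$. Given either file, the other bit $u_i$ and the sums $v_{1,j}\oplus v_{2,j}$ remain independent and uniform. The conditional probabilities are therefore $\frac34,\frac14$ for $c_1$, and $\frac58,\frac18,\frac18,\frac18$ for $(c_1,c_2)$. Hence the defects of one and of two distinct majority bits are
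\[
\beta_1=3-\tfrac32\log_23,\qquad
\beta_2=3-\tfrac54\log_25+\tfrac34\log_23.
\]
Since $3^{15}=14348907$ and $2^{12}5^5=12800000$,
\[
\beta_2-2\beta_1=\tfrac14\log_2\frac{3^{15}}{2^{12}\,5^5}>0.
\]

Form a code that contains the $k_0=2\ell+2$ message bits once and each $c_j$ exactly $\ell$ times. Let $\delta_t$ be its expected defect after $t$ draws. As $\ell\to\infty$, two draws give distinct majority bits with probability tending to one, and the defect of at most two bits lies in $[0,2]$. Thus $\delta_1\to\beta_1$ and $\delta_2\to\beta_2$. Fix $\ell$ with $\delta_2>2\delta_1$.

Take the direct sum of a growing number of copies of this code. Entropies add over the copies. Among $\lfloor xk\rfloor$ draws, the number that hit a given copy is asymptotically Poisson with mean $xk_0$. The normalized expectations therefore converge, and the variance bound of Section~\ref{sec:prelim} still applies. The limit is a normalized profile, with defect
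\begin{align*}
\Delta(x)&=\frac{e^{-xk_0}}{k_0}\sum_{t\geq1}\frac{(xk_0)^t}{t!}\,\delta_t\\
&=\delta_1x+\frac{k_0}{2}(\delta_2-2\delta_1)x^2+O(x^3).
\end{align*}
So $\Delta(x)/x$ increases near zero, and Corollary~\ref{cor:two} applies.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We determined the normalized limiting trajectories of the sampled span and of its intersections with a fixed number of files, for linear codes over every finite field and at every rate. For two files and unrestricted rate, the only condition beyond monotonicity and concavity is that the defect per sample never increases. Systematic codes then suffice, and the fraction of mixed columns that they need is the initial slope of the defect. Nonlinear codes can leave this set of trajectories.

Our limit ignores changes of $o(k)$ in the dimensions, so it does not decide the conjecture of~\cite{barlev}, which concerns exact expectations. The following questions also remain.
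\begin{itemize}
\item Which trajectories are attained by systematic codes of a given positive rate? The identity columns impose further conditions, such as $A_i'(0)\geq RA_i(\infty)$.
\item Which trajectories can the four types of draws in~\cite{vb} follow jointly? The three dimensions determine the four counts only up to one function, which is constrained by~\eqref{eq:case1}.
\item For three or more files, what happens if the intersections of the span with sums of files are tracked as well?
\item Which trajectories are attained by nonlinear codes, and how fast can their defect per sample grow?
\end{itemize}

\end{document}
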